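# Identification of Average Treatment Effects under Unmeasured Confounding with Treatment-Specific Error Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the average treatment effect (ATE) when outcome errors are additive and independent of the covariates, but treatment depends in an unknown way on an unmeasured confounder. Each potential outcome is the sum of an unrestricted function of the covariates, the confounder, and a treatment-specific error of unknown law. The central result is that, for light-tailed outcomes and a continuously distributed propensity score, both mean functions are identified outside one explicit family of selection mechanisms. No instrument, exclusion restriction, proxy, parametric form, monotonicity, or large support is used. Identification can fail within the exceptional family, but at most two values of the conditional effect remain. We also show that covariate-stable residuals rule out confounding bias once the propensity score takes three values. We construct a confidence band that is valid under confounding and shrinks polynomially both without confounding and under normal selection. For a common-error class, the minimax rate is exactly $(\log n)^{-1/2}$.

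## 1 Introduction

Kim (2026) develops efficiency theory for the ATE when the outcome has a structured mean and an additive error whose unknown law depends on treatment but not on covariates. There, as is usual, conditional exchangeability identifies the effect, and independence of the errors serves only to reduce variance. In an observational study, however, exchangeability is often the assumption most in doubt. This paper asks whether independence of the errors can replace it.

We add an unmeasured confounder $U$ to that model and remove the structure from the mean:
$$
Y(a)=\mu_a(W)+U+e_a .
$$
The confounder is independent of the covariates $W$, and treatment $A$ may depend on $(W,U)$ in any way. Then
$$
E(Y\mid A=a,W)=\mu_a(W)+E(U\mid A=a,W),
$$
and conditional means cannot separate the two terms. Every covariate may affect the outcome and modify the effect, so none is an instrument.

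The paper makes three contributions. First, Theorem 3.1 shows that $\mu_0$ and $\mu_1$ are nevertheless identified, apart from an explicit exception. Logistic selection on the confounder is never exceptional, and neither is the normal selection model.

Second, Theorem 3.4 shows that if the observed residuals satisfy Kim's within-arm stability condition, then regression adjustment has no confounding bias. This result allows heavy tails, discrete covariates, and different loadings on the confounder in the two arms.

Third, Theorems 4.1 and 4.2 give the statistical cost of dispensing with exchangeability. Rates are polynomial at standard laws and logarithmic in the worst case over a common-error class.

The proof uses the discreteness of treatment. Misjudging the effect by $\delta$ adds $\delta(A-g)$ to the centered residual, where $g$ is the propensity score. At frequency $t=2\pi/\delta$,
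$$
e^{it\delta(A-g)}=e^{-2\pi ig},
$$
whatever the dependence between $A$ and $U$. The mistake therefore leaves a trace of $g$ in a residual law that should be free of covariates. The difficulty is that $\delta$ is an arbitrary function of $W$, and that treatment-specific errors move this frequency to an unknown point of the complex plane.

Section 2 reviews related work, Section 3 treats identification, and Section 4 treats estimation. Proofs are in the Supplementary Material below.

## 2 Existing approaches to confounding without instruments

Table 1 lists the main restrictions that have been used in place of an instrument.

**Table 1.** Sources of identification without an instrument.

| Approach | Representative work | Restriction not needed here |
|---|---|---|
| Parametric selection | Heckman (1979); Olsen (1980) | Specified law or regression for the latent errors |
| Functional form | Escanciano et al. (2016); Honoré and Hu (2020), who obtain bounds | Linear or index structure in the outcome |
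| Identification at infinity | Chamberlain (1986); D'Haultfœuille and Maurel (2013) | Limiting behavior of selection |
| Heteroskedasticity | Lewbel (2012); Tchetgen Tchetgen et al. (2021) | Effect not modified by the identifying covariates |
| Non-Gaussian factors | Entner et al. (2012); Lewbel et al. (2024) | Linear treatment equation with independent components |

### 2.1 Latent-confounder models

The closest identification result is that of Lewbel et al. (2024). They also use a common additive confounder and independent errors, and they argue through characteristic functions. Their treatment equation is additive in the confounder, their effect is constant, and non-Gaussianity is essential. Here treatment is binary, its equation is unspecified, the effect is an arbitrary function of $W$, and Gaussian laws are allowed.

Additive confounders with logistic selection are familiar from sensitivity analysis (Imbens, 2003), where the strength of confounding is supplied by the analyst. Jun and Zincenko (2026) instead restrict the confounder to be discrete. We know of no earlier result that identifies unrestricted means under unrestricted binary selection.

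### 2.2 Residual independence

Estimation by making residuals independent of covariates goes back to Manski (1983). Entner et al. (2012) use residual independence to detect confounding in linear non-Gaussian systems. Breunig (2026) studies structural errors that are independent of covariates within each treatment state, and shows in his model that a binary treatment then depends on at most one of the two. Theorem 3.4 assumes stability only of the *regression residual*, whose centering could hide a covariate-dependent selection bias.

## 3 Model and identification

### 3.1 Causal target and outcome model

We observe $O=(W,A,Y)$, with $A\in\{0,1\}$ and $Y=Y(A)$. The model is
$$
Y(a)=\mu_a(W)+U+e_a,\qquad U\perp W,\qquad e_a\perp (U,A,W),\qquad EU=Ee_a=0. \tag{1}
$$
The functions $\mu_a$ are measurable and otherwise arbitrary. The laws of $U,e_0,e_1$ and the selection mechanism $P(A=1\mid W,U)$ are unknown. A specification of all these objects is called a *structure*. Two structures are *equivalent* if they give the same law of $O$.

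Write $g(w)=P(A=1\mid W=w)$, and assume $0<g<1$ throughout. The targets are
$$
\Delta(w)=\mu_1(w)-\mu_0(w),\qquad \Psi=E\Delta(W),
$$
the latter whenever it exists. Taking $U=0$ and a parametric mean gives the treatment-specific model of Kim (2026). Taking $e_0=e_1=0$ gives a confounded version of its pooled common-error submodel.

### 3.2 Regularity conditions

Put $M(z)=Ee^{zU}$ and $B_w(z)=E(Ae^{zU}\mid W=w)$.

**(A1) Propensity variation.** The variable $g(W)$ has a Lebesgue density. Its support may be arbitrarily short.

**(A2) Light tails.** The moment generating functions of $U,e_0,e_1$ are finite on $\mathbb R$.

**(A3) Nonexceptional selection.** There are no number $\delta\ne0$, functions $K_1,K_2$, and set of $w$ of positive probability on which
$$
B_w(z)=K_1(z)+K_2(z)e^{z\delta g(w)} \tag{2}
$$
for all real $z$ in a fixed punctured neighborhood of zero.

Equation (2) is very restrictive. Take two points $w_1,w_2$ of the set, with propensities $g_1\neq g_2$. Eliminating $K_1,K_2$ gives
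$$
B_w=B_{w_1}+(B_{w_2}-B_{w_1})\frac{e^{z\delta(g-g_1)}-1}{e^{z\delta(g_2-g_1)}-1}.
$$
Differentiating at zero shows that, on the same set and for some constants $c_0,c_1$,
$$
\operatorname{Cov}(A,U\mid W)=\tfrac12\delta\, g(W)^2+c_1g(W)+c_0 . \tag{3}
$$

### 3.3 Identification without exchangeability

**Theorem 3.1 (Identification).** Let a structure satisfy (1), (A1), and (A2).

(a) If it satisfies (A3), then every equivalent structure has the same $\mu_0(W)$ and $\mu_1(W)$ almost surely. In particular, $\Delta$ and $\Psi$ are identified.

(b) Without (A3), take any two structures equivalent to it. At almost every $w$, at least two of the three structures have the same $(\mu_0(w),\mu_1(w))$.

The competing structures need satisfy only (1).

**Corollary 3.2 (Standard selection mechanisms).** Under (A1) and (A2), condition (A3) holds in each of the following cases.

1. There is no confounding bias: $\operatorname{Cov}(A,U\mid W)=0$.
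2. Selection is normal: $A=1\{V\le x(W)\}$, where $(U,V)$ is bivariate normal and independent of $W$, and $V\sim N(0,1)$.
3. Selection is logistic: $P(A=1\mid W,U)=\operatorname{expit}\{\gamma(W)+\lambda U\}$, for any function $\gamma$, constant $\lambda$, and law of $U$.

The analyst does not need to know that the mechanism has one of these forms.

**Example 3.3 (The exception occurs).** Let $V$ be uniform on $(0,1)$, let $X$ be centered, and let $V,X,W$ be independent. Put $A=1\{V\le g(W)\}$, $e_0=e_1=0$, and
$$
U^\pm=X\pm\lambda(V-\tfrac12),\qquad \mu_1^\pm=\pm\tfrac12\lambda(1-g),\qquad \mu_0^\pm=\mp\tfrac12\lambda g .
$$
Then $Y=X\pm\lambda\{V-E(V\mid A,W)\}$. Given $(A,W)$, the term in braces is symmetric. The two structures are therefore equivalent, although their effects are $\lambda/2$ and $-\lambda/2$. This is a linear selection model of the kind proposed by Olsen (1980). It shows that (A3) cannot be dropped from part (a).

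### 3.4 Stable residuals rule out confounding bias

Call the observed law *stable* if, for each $a$, the residual $Y-E(Y\mid A,W)$ is independent of $W$ given $A=a$. This is the error restriction of Kim (2026), and it concerns observable quantities only.

**Theorem 3.4 (Stability implies valid adjustment).** In (1), replace $U$ in the outcome equation by $\lambda_aU$, with unknown $\lambda_0,\lambda_1\neq0$. Suppose that the observed law is stable and that the support of $g(W)$ contains at least three points. Then $\mu_a(W)=E(Y\mid A=a,W)$ almost surely, for $a=0,1$.

None of (A1)–(A3) is required.

### 3.5 Interpretation and scope of the model

The mean of the confounder may depend on $W$, since that dependence is absorbed by $\mu_a$. The substantive restrictions are that its centered law does not vary with $W$, and that it enters both outcomes additively. Model (1) allows individual effects $\Delta(W)+e_1-e_0$, but not selection on $e_1-e_0$.

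Some link between the arms is necessary. If $U$ entered only $Y(1)$ and units with large $U$ were never treated, the upper tail of $Y(1)$ could be changed freely. Some variation across covariates is also necessary. If $(A,U)\perp W$, then $U+\delta(A-g)$ is an equally valid confounder for every $\delta$.

## 4 Estimation and inference

We observe $n$ independent copies of $O$. Fix a sufficiently large constant $L$.

**(C1) Design.** $W\in[0,1]^d$ has density at least $1/L$, and $1/L\le g\le 1-1/L$.

**(C2) Smoothness.** The $\mu_a$ are bounded by $L$ and are $L$-Lipschitz. For every real $t$, the map $w\mapsto B_w(it)$ is $L$-Lipschitz.

**(C3) Treatment-specific class.** $E\exp(X^2/L)\le L$ for $X=U,e_0,e_1$. For $j=1,2,3$, the map $w\mapsto E(AU^j\mid W=w)$ is $L$-Lipschitz.

**(C4) Common-error class.** $e_0=e_1=0$, $EU^2\le L$, and $g(W)$ has density at most $L$. For $t>0$, $Ee^{itU}=e^{\psi(t)}$, where $\psi(0+)=0$ and $\psi$ extends holomorphically to $\Sigma=\{|\arg z|<\pi/3\}$ with $|\psi(z)|\le L(1+|z|^2)$.

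Let $\mathcal M_{\rm arm}$ consist of the structures satisfying (C1)–(C3). Let $\mathcal M_{\rm pool}$ consist of those satisfying (C1), (C2), and (C4). The latter allows normal, logistic, Laplace, centered gamma, and $t_3$ errors.

### 4.1 A confidence band

The *features* of a structure are the conditional expectations, given $W=w$, of
$$
\frac{1\{A=a\}e^{itY}}{1+|t|}\quad(t\in\mathbb R),\qquad 1\{A=a\}Y^j\quad(j=1,2,3).
$$
For $\mathcal M_{\rm pool}$ we use only the first family. Distances between features are suprema over all indices and all $w$.

Let $\epsilon_n=(\log n/n)^{1/(d+2)}$. Estimate the features by sample averages over a partition into cubes of side $1/\lceil1/\epsilon_n\rceil$. Let $\mathcal C_n$ contain the structures of the class whose features are within $C_0\epsilon_n$ of these estimates, where $C_0=C_0(L,d)$ is large. The band at $w$ is the range of $\Delta(w)$ over $\mathcal C_n$. Let $D_n$ be its largest width.

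Write $m_j(w)=\operatorname{Cov}(A,U^j\mid W=w)$.

**Theorem 4.1 (Coverage and width).** Uniformly over $\mathcal M_{\rm arm}$, the band contains $\Delta$ with probability $1-O(1/n)$. At a fixed structure in $\mathcal M_{\rm arm}$ satisfying (A1) and (A3), the following hold.

(a) $D_n\to0$ in probability.

(b) $D_n=O_p(\epsilon_n)$ if $m_1$ has no zero and the functions $1,\ g,\ r,\ gr-2m_1$ are linearly independent, where $r=m_2/m_1$. This includes normal selection with $\operatorname{Cov}(U,V)\ne0$.

(c) $D_n=O_p(\epsilon_n^{1/3})$ if $U\perp(A,W)$.

In case (b), the confounded effect is recovered at the usual sup-norm rate for a Lipschitz regression function.

### 4.2 The worst-case rate

**Theorem 4.2 (Minimax rate).** There are constants $0<c<C$, depending only on $L$ and $d$, such that for all large $n$,
$$
\frac{c}{\sqrt{\log n}}\le\inf_{\hat\Psi}\ \sup_{\mathcal M_{\rm pool}}E|\hat\Psi-\Psi|\le\frac{C}{\sqrt{\log n}} .
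$$
The lower bound holds even if $U$ is known to be standard normal and $\Delta$ is known to be constant.

## 5 Discussion

Independence of additive errors can identify a causal effect, as well as sharpen its estimate. Within the additive-confounder model, the residual stability that Kim (2026) uses for efficiency already implies that adjustment is valid. When the residuals are not stable, their variation across covariates determines the bias under (A1)–(A3).

The results exchange one assumption for another, and Theorem 4.2 shows that the exchange can be costly. They do not protect against a confounder whose centered law varies with the covariates. We do not claim that the rate in Theorem 4.1(c) is optimal, and we have not studied computation or finite-sample performance. Root-$n$ inference for $\Psi$ in case (b) remains open.

## Supplementary Material

### S1 A divisibility lemma

We use two classical tools.

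**(T1) Borel's theorem.** If finitely many zero-free entire functions sum to zero, each is a constant multiple of another (Lang, 1987, Chapter VII).

**(T2) Polar sets.** Let $u_j$ be subharmonic on a plane domain and locally uniformly bounded above. The upper semicontinuous regularization of $\limsup u_j$ is subharmonic or identically $-\infty$, and it equals $\limsup u_j$ outside a polar set. A subharmonic function that is not identically $-\infty$ takes that value only on a polar set. Polar sets have zero length, meaning zero one-dimensional Hausdorff measure (Ransford, 1995, Chapter 3; Armitage and Gardiner, 2001, Chapter 5).

**Lemma S1.** Let $P,Q,S,N$ be entire functions, each equal to $1+O(z^2)$ at zero. Let $\mathcal D$ be the set of $(g,\delta)\in(0,1)\times(\mathbb R\setminus\{0\})$ for which
$$
\frac{e^{zg\delta}S(z)-N(z)}{e^{z\delta}Q(z)-P(z)} \tag{4}
$$
is entire. There are a countable set $\mathcal N_1$ and a Lebesgue-null set $\mathcal N_2$ such that every $(g,\delta)\in\mathcal D$ has $\delta\in\mathcal N_1$ or $g\in\mathcal N_2$.

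**Proof.** Let $\Omega$ be the plane with zero and the zeros of $PQSN$ removed. It is connected.

*Step 1: for all but countably many $\delta$, the denominator has a zero in $\Omega$.* Write $P=DP_1$ and $Q=DQ_1$ with entire factors, where $D(0)=1$ and $P_1,Q_1$ have no common zero. The function
$$
J_\delta(z)=\{e^{z\delta}Q_1(z)-P_1(z)\}/z
$$
is entire, and $J_\delta(0)=\delta$.

Suppose it is zero-free for three distinct values $\delta_1,\delta_2,\delta_3$. The identity
$$
\sum_{\rm cyclic}(e^{z\delta_2}-e^{z\delta_3})J_{\delta_1}=0
$$
has six zero-free terms. The two terms containing $J_{\delta_1}$ are not proportional. By (T1), therefore, $J_{\delta_j}=\kappa e^{\lambda z}J_{\delta_1}$ for some $j\ne1$ and constants $\kappa,\lambda$. Evaluation at zero gives $\kappa=\delta_j/\delta_1\ne1$.

However, $J_{\delta_j}=J_{\delta_1}$ at $\omega$ and $2\omega$, where $\omega=2\pi i/(\delta_j-\delta_1)$. Hence $\kappa e^{\lambda\omega}=\kappa e^{2\lambda\omega}=1$, which forces $\kappa=1$.

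So $J_\delta$ has a zero for all but two values of $\delta$. A fixed $z$ is a zero of $J_\delta$ for only countably many $\delta$, and the complement of $\Omega$ is countable. This proves the claim.

*Step 2: reduction to countably many curves.* Let $(g,\delta)\in\mathcal D$, and let $s\in\Omega$ be a zero of the denominator. The numerator also vanishes there, so
$$
e^{s\delta}=(P/Q)(s),\qquad e^{sg\delta}=(N/S)(s).
$$
Cover $\Omega$ by countably many discs contained in it. A *chart* is one such disc, together with holomorphic logarithms $\ell_1$ of $P/Q$ and $\ell_2$ of $N/S$. There are countably many charts. On each, put
$$
\delta(s)=\ell_1(s)/s,\qquad b(s)=\ell_2(s)/s .
$$
Apart from countably many values of $\delta$, every pair in $\mathcal D$ has $(\delta,g\delta)=(\delta(s),b(s))$ at a point of some chart. Charts with constant $\delta(\cdot)$ add only countably many more values of $\delta$.

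Fix a chart with nonconstant $\delta(\cdot)$. Let $\Gamma$ be the set of its points that represent pairs in $\mathcal D$. The map $s\mapsto g=b(s)/\delta(s)$ is locally Lipschitz where $\delta(s)\neq0$. It therefore suffices to prove that $\Gamma$ has zero length. Suppose it does not.

*Step 3: divisibility holds along the whole curve.* This is the classical argument for Hartogs series. Continue $\delta(\cdot)$ and $b(\cdot)$ to the universal cover of $\Omega$, and remove the discrete set of zeros of $\delta(\cdot)$. The result is a connected Riemann surface $\mathcal S$.

The denominator below is $\delta(s)z+O(z^2)$, and the numerator vanishes at zero. Near $\mathcal S\times\{0\}$ we can therefore write
$$
\frac{e^{zb(s)}S(z)-N(z)}{e^{z\delta(s)}Q(z)-P(z)}=\sum_{j\ge0}f_j(s)z^j, \tag{5}
$$
with $f_j$ holomorphic on $\mathcal S$. By Cauchy's inequalities, the subharmonic functions $j^{-1}\log|f_j|$ are locally uniformly bounded above.

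Their upper limit is $-\infty$ on $\Gamma$, where (5) is entire. Since $\Gamma$ is not polar, (T2) shows that the regularized upper limit is $-\infty$ throughout the chart. By connectedness it is $-\infty$ on $\mathcal S$. Thus (5) is entire in $z$ for every $s\in\mathcal S$.

*Step 4: $\delta(\cdot)$ is unbounded on $\mathcal S$.* If $P/Q$ has a zero or a pole, then $\operatorname{Re}\ell_1=\log|P/Q|$ is unbounded near it. Otherwise $\ell_1$ is entire, and $\ell_1(s)/s$ is a nonconstant meromorphic function on the plane. It is unbounded by Liouville's theorem.

*Step 5: two zeros near the origin.* Near zero, let $p=\log(P/Q)$ and $q=\log(N/S)$ be the principal logarithms. Both are $O(z^2)$. Apply the implicit function theorem to $y=2\pi ik+p(y/\delta)$ and put $z_k=y/\delta$. For $k=1,2$ and large complex $\delta$, this gives functions $z_k$, holomorphic in $1/\delta$, with
$$
z_k\delta=p(z_k)+2\pi ik,\qquad z_k\sim2\pi ik/\delta .
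$$

By Step 4, there is a disc in $\mathcal S$ on which $|\delta(s)|$ is large. There each $z_k$ is a zero of the denominator in (5), and hence of the numerator. So
$$
z_k\,b(s)=q(z_k)+2\pi i n_k
$$
for integers $n_k$, which are constant on the disc by continuity. Consequently
$$
\frac{q(z_1)+2\pi in_1}{z_1}=\frac{q(z_2)+2\pi in_2}{z_2}
$$
on an open set of $\delta$. By the identity theorem, this holds for all large $|\delta|$. Letting $\delta\to\infty$ gives $n_2=2n_1$.

Put $H(z)=\{q(z)-n_1p(z)\}/z$, so that $H(0)=0$. The two sides of the last display equal $n_1\delta+H(z_1)$ and $n_1\delta+H(z_2)$. Thus $H(z_1)=H(z_2)$. If $H$ vanished to a finite order $j\ge1$ at zero, then $H(z_2)/H(z_1)$ would tend to $2^j\neq1$. Hence $H\equiv0$.

It follows that $b=n_1\delta$ on the disc, and so on all of $\mathcal S$. On $\Gamma$ this gives $g=n_1$, contradicting $0<g<1$. ∎

### S2 Proofs of Theorem 3.1 and Corollary 3.2

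**Proof of Theorem 3.1.** Mark an equivalent structure by tildes, and put
$$
\theta=\mu_0-\tilde\mu_0,\qquad\delta=\Delta-\tilde\Delta,\qquad\eta_a(z)=Ee^{ze_a}.
$$
Given $(A,W)$, the outcome has an everywhere finite moment generating function. Its independent summands inherit this property, so the second structure also satisfies (A2).

Equating the observed transforms in each arm gives, for almost every $w$ and all complex $z$,
$$
\tilde\eta_0(\tilde M-\tilde B_w)=e^{z\theta}\eta_0(M-B_w),\qquad \tilde\eta_1\tilde B_w=e^{z(\theta+\delta)}\eta_1B_w .
$$
Put $P=\eta_0\tilde\eta_1$, $Q=\eta_1\tilde\eta_0$, $S=\tilde\eta_0\tilde\eta_1\tilde M$, and $N=PM$. These functions are entire, do not depend on $w$, and equal $1+O(z^2)$. Eliminating $\tilde B_w$ gives
$$
e^{-z\theta}S-N=(e^{z\delta}Q-P)B_w .
$$
The derivative at zero gives $\theta=-g\delta$. Therefore
$$
e^{zg(w)\delta(w)}S-N=(e^{z\delta(w)}Q-P)B_w . \tag{6}
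$$

Since $B_w$ is entire, $(g(w),\delta(w))\in\mathcal D$ whenever $\delta(w)\neq0$. By Lemma S1 and (A1), $\delta(W)$ lies almost surely in a countable set.

Suppose $\delta(W)$ has an atom at $\delta_0\ne0$. On that event, (6) has the form (2), with
$$
K_1=-\frac{N}{e^{z\delta_0}Q-P},\qquad K_2=\frac{S}{e^{z\delta_0}Q-P}.
$$
Under (A3) this is impossible. Hence $\delta=\theta=0$ almost surely, which proves (a).

For (b), let $\delta$ and $\delta'$ correspond to the two competitors. Both are discrete. Suppose they take nonzero values $\delta_0$ and $\delta_0'$ together with positive probability. Then (3) holds with each of these values at infinitely many values of $g$, so $\delta_0=\delta_0'$. Thus almost surely $\delta=0$, $\delta'=0$, or $\delta=\delta'$. Since $\theta=-g\delta$, part (b) follows. ∎

**Proof of Corollary 3.2.** In case 1, equation (3) cannot hold with $\delta\ne0$ at infinitely many values of $g$.

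In case 2, let $\rho=\operatorname{Cov}(U,V)$. By case 1 we may assume $\rho\ne0$. With $\phi,\Phi$ the standard normal density and distribution function,
$$
\operatorname{Cov}(A,U\mid W)=-\rho\,\phi\{\Phi^{-1}(g)\}.
$$
This function is analytic on $(0,1)$ and has an unbounded derivative. It cannot agree with a quadratic on a set of positive measure.

In case 3, suppose (2) holds. For fixed $z$, both sides are real-analytic functions of $\gamma$ and agree at uncountably many points. They therefore agree for all real $\gamma$. As $x=e^\gamma\to0$,
$$
B(z)=xM(z+\lambda)-x^2M(z+2\lambda)+O(x^3),\qquad g=B(0).
$$
Comparing the coefficients of $x$ and $x^2$ in (2) gives
$$
\frac{M(z+2\lambda)}{M(z+\lambda)}=\frac{M(2\lambda)}{M(\lambda)}-\frac{z\delta M(\lambda)}2 .
$$
By analyticity this holds for all real $z$. The left side is positive and the right side changes sign, a contradiction. ∎

### S3 Proof of Theorem 3.4

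Put $c_a(w)=E(U\mid A=a,W=w)$. Near zero we may divide by the characteristic function of $e_a$. Stability then gives
$$
E(e^{itU}\mid A=a,W=w)=e^{itc_a(w)}\rho_a(t)
$$
for small $t$, with $\rho_a$ free of $w$. Since $U\perp W$, for almost every $w$,
$$
Ee^{itU}=g\,e^{itc_1}\rho_1(t)+(1-g)e^{itc_0}\rho_0(t),\qquad gc_1+(1-g)c_0=0. \tag{7}
$$

Any such $w$ belongs to a triple $w_1,w_2,w_3$ of such points with distinct propensities $g_j$. Write $x_j=c_1(w_j)$ and $y_j=c_0(w_j)$. By (7), the matrix with rows $(1,\ g_je^{itx_j},\ (1-g_j)e^{ity_j})$ is singular. Thus
$$
\sum_{j\ne k}\sigma_{jk}\,g_j(1-g_k)\,e^{it(x_j+y_k)}=0,
$$
where $\sigma_{jk}=1$ for $(1,2),(2,3),(3,1)$ and $\sigma_{jk}=-1$ otherwise.

Group the six terms by frequency. The coefficients in each group sum to zero. Two terms of opposite sign share a first index, share a second index, or are transposes. In each case their coefficients have different absolute values, because the $g_j$ are distinct. Every group therefore has at least three terms.

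If there were two groups, each would have exactly three terms. But the frequencies of the positive terms and those of the negative terms have the same sum, $\sum x_j+\sum y_j$. With only two frequencies, each group must then contain equally many terms of each sign. This is impossible for a group of three.

Hence all six frequencies agree, so $x_1=x_2=x_3$ and $y_1=y_2=y_3$. The second equation in (7), at two different propensities, gives $x_j=y_j=0$. Finally, $E(Y\mid A=a,W)=\mu_a+\lambda_ac_a=\mu_a$. ∎

### S4 Proof of Theorem 4.1

**Coverage.** This argument applies to both classes. The features are uniformly Lipschitz in $w$, so averaging over a cube creates bias $O(\epsilon_n)$. With probability $1-O(1/n)$, every cube contains at least $cn\epsilon_n^d$ observations and $\max_i|Y_i|\le n$.

Conditionally on the covariates, apply Hoeffding's inequality on a grid of mesh $n^{-3}$ in $|t|\le n$. The resulting uniform error is
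$$
O\{(\log n/(n\epsilon_n^d))^{1/2}\}=O(\epsilon_n).
$$
Interpolation between grid points and the range $|t|>n$ contribute $O(1/n)$. Under (C3), Bernstein's inequality after truncation at $|Y|\le\log n$ gives the same rate for the moment features.

The true structure therefore belongs to $\mathcal C_n$ with probability $1-O(1/n)$. On that event every member of $\mathcal C_n$ is within $\epsilon=2C_0\epsilon_n$ of it. It remains to bound $\delta=\Delta-\tilde\Delta$ for such a member.

**(a)** Suppose a sequence of structures in $\mathcal M_{\rm arm}$ has features converging to the true ones, while $\|\delta\|_\infty$ stays away from zero. By the Arzelà–Ascoli and Prokhorov theorems, there is a subsequence along which the means converge uniformly and the error laws converge weakly. Condition (C3) preserves their centering.

Along a further subsequence, the laws of $(A,\tilde U)$ given $w$ converge on a countable dense set of $w$. By (C2) they converge for every $w$. The limit is a structure equivalent to the true one. Theorem 3.1, continuity, and (C1) give $\delta\equiv0$ in the limit, a contradiction.

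**Moment equations.** Let $\xi=Y-\tilde\mu_A(W)$ and $\tilde\kappa=\operatorname{Var}\tilde e_1-\operatorname{Var}\tilde e_0$. Under the competitor, conditionally on $W$:

- $E\xi=0$;
- $E\xi^2-\tilde\kappa EA$ is constant;
- $E\xi^3-3\tilde\kappa E(A\xi)$ is affine in $EA$.

Under the true structure, these relations hold up to $O(\epsilon)$, and $\xi=U+e_A+\theta+\delta A$. The first gives $\theta=-g\delta+O(\epsilon)$.

Put $v=g(1-g)$ and $k_1=\tilde\kappa-(\operatorname{Var}e_1-\operatorname{Var}e_0)$. Expanding the other two relations gives, for bounded constants $k_0,k_2,k_3$ and uniformly in $w$,
$$
2\delta m_1+\delta^2v=k_0+k_1g+O(\epsilon), \tag{8}
$$
$$
3\delta m_2+3\delta^2(1-2g)m_1+\delta^3v(1-2g)-3k_1(m_1+\delta v)=k_2+k_3g+O(\epsilon). \tag{9}
$$
By (A1) and continuity, the range of $g$ is a nondegenerate interval.

**(b)** Let $s=\|\delta\|_\infty$. Evaluating (8) and then (9) at two propensities gives $k_j=O(s+\epsilon)$ for all $j$. Solve (8) for its linear term in $\delta$ and substitute in (9):
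$$
\tfrac32k_0r+\tfrac32k_1(gr-2m_1)-k_2-k_3g=O(s^2+\epsilon).
$$
Linear independence gives $k_j=O(s^2+\epsilon)$. Then (8) gives $s=O(s^2+\epsilon)$. Since $s\to0$ by (a), we have $s=O(\epsilon)$.

Under normal selection, $m_1=-\rho\phi(x)$ and $m_2=-\rho^2x\phi(x)$. The four functions are nonzero multiples of $1$, $\Phi(x)$, $x$, and $x\Phi(x)+2\phi(x)$. A linear relation on an interval extends to $\mathbb R$. Letting $x\to-\infty$ and then $x\to\infty$ shows that it is trivial.

**(c)** Here $m_1=m_2=0$. Put
$$
s=\max\{|k_0|^{1/2},|k_1|^{1/2},|k_2|^{1/3},|k_3|^{1/3}\}.
$$
Suppose $s^3/\epsilon\to\infty$ along a sequence. Since $s$ is bounded, also $s^2/\epsilon\to\infty$. Divide (8) by $s^2$ and (9) by $s^3$. Pass to a nonzero limit of the rescaled constants, still written $k_j$. Eliminating $\delta/s$ gives, on an interval of $g$,
$$
(k_0+k_1g)\{k_0-2(k_0+k_1)g+k_1g^2\}^2=g(1-g)(k_2+k_3g)^2 .
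$$
The coefficient of $g^5$ gives $k_1=0$, and the constant term gives $k_0=0$. Then $k_2=k_3=0$, a contradiction. Thus $s=O(\epsilon^{1/3})$, and (8) gives $\|\delta\|_\infty=O(\epsilon^{1/3})$. ∎

### S5 Proof of Theorem 4.2

**Upper bound.** We show that two structures in $\mathcal M_{\rm pool}$ whose features are within a small $\epsilon$ satisfy
$$
E|\delta(W)|\le C\{\log(1/\epsilon)\}^{-1/2}. \tag{10}
$$
This suffices. On half of the sample, select the first member of a fixed countable dense subclass that lies within $2C_0\epsilon_n$ of the estimated features. Average its $\Delta$ over the other half, or report zero if no such member exists. The coverage argument in S4 and (10) give the stated risk.

*Step 1: the resonant frequencies.* Let $\varphi,\tilde\varphi$ be the characteristic functions of $U,\tilde U$. Closeness of the features gives, for all $w$ and $t$,
$$
\big|\tilde\varphi(t)-E\{e^{it(U+\theta+\delta A)}\mid W=w\}\big|\le2(1+|t|)\epsilon . \tag{11}
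$$
Taylor expansion at $t=\sqrt\epsilon$ gives $\theta=-g\delta+O(\sqrt\epsilon)$.

Put $R=\tilde\psi-\psi$. The inequality
$$
|e^{itu}(e^{itx}-1)-itx|\le t^2(|ux|+x^2/2)
$$
and (11) show that, for small $t>0$ and every $w$,
$$
|R(t)|\le C\{t^2|\delta(w)|+\sqrt\epsilon\}. \tag{12}
$$

Let $T=c_*\sqrt{\log(1/\epsilon)}$, with $c_*$ small, and let $t_w=2\pi/|\delta(w)|$. Since $|\delta|\le4L$, we have $t_w\ge t_*:=\pi/(2L)$. Bound (10) follows if $P(t_W\le T)\le1/T$. Suppose that this probability is larger.

For $t_w\le T$ and $k=1,2$, we have $e^{ikt_w\delta A}=1$ and $|\varphi(kt_w)|\ge e^{-L(1+4T^2)}$. Thus (11) gives
$$
\big|e^{R(kt_w)}-e^{\mp2\pi ikg(w)}\big|\le\epsilon^{1/3}, \tag{13}
$$
where the sign is determined by that of $\delta(w)$.

Put $F(z)=R(2z)-2R(z)$. By (13), $F(t_w)$ is within $C\epsilon^{1/3}$ of $2\pi im$ for some integer $m$ with $|m|\le CT^2$. Choose a set $\mathcal W_0$ of probability at least $cT^{-3}$ on which $t_w\le T$ and both the sign and $m$ are constant.

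*Step 2: these frequencies fill a set that is not too small.* Let $\mathcal E\subset[t_*/2,2T]$ be the closed $\epsilon^{1/3}$-neighborhood of $\{t_w:w\in\mathcal W_0\}$. Cauchy's estimate gives $|R'|\le CT$ on $[t_*/2,4T]$. Hence $|F-2\pi im|\le\epsilon^{1/4}$ on $\mathcal E$.

Take a maximal $\epsilon^{1/3}$-separated set of these $t_w$, with $K$ points. Then $|\mathcal E|\ge K\epsilon^{1/3}$. By (13), the set $g(\mathcal W_0)$ is covered, modulo one, by $K$ intervals of length $CT\epsilon^{1/3}$. The density bound on $g(W)$ now gives $|\mathcal E|\ge cT^{-4}$.

*Step 3: propagation.* The function
$$
f(z)=\frac{F(z)-2\pi im}{CT^2(1+z)^2}
$$
is holomorphic on $\Sigma$. Its modulus is at most one there, and at most $\epsilon^{1/4}$ on $\mathcal E$. Let $u(z)$ be the average over $t\in\mathcal E$ of the Green function
$$
G(z,t)=\log\left|\frac{z^{3/2}+t^{3/2}}{z^{3/2}-t^{3/2}}\right| .
$$
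The function $u$ is continuous, is harmonic off $\mathcal E$, and tends to zero at $\partial\Sigma$ and at infinity. Since $G(z,t)\le\log(1+Ct/|z-t|)$, Step 2 gives $u\le C\log T$. The maximum principle on $\Sigma\setminus\mathcal E$ therefore gives
$$
\log|f(z)|\le-\frac{\log(1/\epsilon)}{C\log T}\,u(z).
$$

For real $s\in[T^{-1/6}/2,T]$ and $t\in\mathcal E$,
$$
G(s,t)\ge2\min(s/t,t/s)^{3/2}\ge cT^{-7/4}.
$$
Throughout this range of $s$, it follows that
$$
|F(s)-2\pi im|\le\zeta_T:=CT^4\exp(-cT^{1/4}/\log T).
$$
At $s=T^{-1/6}$, (12) shows that $F(s)\to0$. Hence $m=0$.

*Step 4: contradiction.* Fix $w\in\mathcal W_0$. Choose $j$ so that $s=2^{-j}t_w$ lies in $(T^{-1/6}/2,T^{-1/6}]$. Then $2^j\le2T^{7/6}$. Iterating $R(2t)=2R(t)+F(t)$ and using (12),
$$
|R(t_w)|\le2^j\{|R(s)|+\zeta_T\}\le C s\,t_w|\delta(w)|+o(1)=o(1),
$$
because $t_w|\delta(w)|=2\pi$. By (13), $e^{2\pi ig(w)}$ is then arbitrarily close to one. This contradicts (C1) and proves (10).

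**Lower bound.** We place Example 3.3 exponentially close to a model with normal errors. For small $\lambda>0$, put
$$
h_+(x)=-\lambda\sum_{j\ge0}\phi'\{x+(j+\tfrac12)\lambda\},\qquad h(x)=h_+(|x|)>0 .
$$
Telescoping gives $\int_{-1/2}^{1/2}h_+(x-\lambda v)\,dv=\phi(x)$. Poisson summation gives, uniformly in $x$,
$$
h_+(x)-h_+(-x)=-\lambda\sum_{j\in\mathbb Z}\phi'\{x+(j+\tfrac12)\lambda\}=O(e^{-1/\lambda^2}).
$$
Thus the same average of $h$ equals $\phi(x)$ for $|x|\ge\lambda/2$, and equals $\phi(x)\{1+O(e^{-1/\lambda^2})\}$ elsewhere.

In Example 3.3, let $X$ have density proportional to $h$. Let $W$ be uniform on the cube, and let $A=1\{V\le(1+W_1)/3\}$. Both $U^+$ and $U^-$ then have density $\phi\{1+O(e^{-1/\lambda^2})\}$.

In each structure, replace the law of $U^\pm$ by $N(0,1)$. Keep the means, the rule for $A$, and the conditional law of $V$ given $U^\pm$. The new density of $V$ lies between $1/2$ and $2$, so both structures belong to $\mathcal M_{\rm pool}$.

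Their effects are $\pm\lambda/2$, and their observed laws are within $O(e^{-1/\lambda^2})$ in total variation. With $\lambda=(2\log n)^{-1/2}$, the laws of the two samples are within $O(1/n)$. Le Cam's two-point inequality gives risk at least $\lambda/4$ for all large $n$. ∎
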